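# The cost of removing the spectral variable from the correction operator of parametric generalized EVPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the eigenvalues in $(0,\Lambda)$ of a symmetric positive definite pencil that is affine in $\sigma\in[-1,1]^d$ and spectrally equivalent, with constants $\alpha<1<\beta$, to an average matrix. Bisch and Hannukainen recover the eigenvectors from their components in the $m$-dimensional eigenspace of the average matrix up to $\rho\Lambda$, where $\alpha\rho>1$. Their correction operator depends on $\sigma$ and on a spectral variable, and polynomials of degree $O(\log(1/\varepsilon))$ approximate it to accuracy $\varepsilon$.

We determine the cost of removing the spectral variable. A correction operator that is a polynomial in $\sigma$ alone gives a Ritz problem of size exactly $m$. For large $m$ and small $\varepsilon$, and among such operators of norm at most $\varepsilon^{-1/4}$, the worst-case degree needed for relative eigenvalue error $\varepsilon$ is of order
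$$\log(1/\varepsilon)\,\log\min\{m,\log(1/\varepsilon)\}.$$
The constants depend only on $\alpha,\beta,\rho,d$, and no spectral gap is assumed. The lower bound comes from a one-parameter Toeplitz family whose eigenvalues all coalesce at a complex point close to the parameter set.

***Keywords***: *eigenvalue problem, Ritz method, correction operator, eigenvalue crossing, lower bound*

## 1 Introduction

Let $S=[-1,1]^d$ and $\Lambda>0$. Let $M$ and $A(\sigma)=A_0+\sum_{j=1}^d\sigma_jA_j$ be real symmetric $n\times n$ matrices that are positive definite for $\sigma\in S$. We consider the generalized eigenvalue problem
$$A(\sigma)x=\lambda Mx,\qquad \lambda\in(0,\Lambda),\tag{1.1}$$
which is to be solved for many $\sigma\in S$. Such problems come, for instance, from vibrating structures with uncertain coefficients.

If the eigenvalues of interest stay separated from the rest of the spectrum, their joint eigenspace is analytic in $\sigma$. This underlies the convergence results in [6, 7, 14]. Bisch and Hannukainen [1] avoid the separation assumption. They fix an $m$-dimensional eigenspace $\overline E$ of an average matrix and write every solution of (1.1) as
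$$x=\overline x+Z(\sigma,\lambda)\overline x,\qquad \overline x\in\overline E.$$
The correction operator $Z(\sigma,t)$ is analytic regardless of crossings, but it has $d+1$ arguments. With $L=\log(1/\varepsilon)$, sampling it for accuracy $\varepsilon$ leads to a Ritz space of dimension $O(mL^{d+1})$.

It is natural to ask whether the variable $t$ is needed. If $x\approx\overline x+X(\sigma)\overline x$ for all solutions of (1.1), then the graph of $X(\sigma)$ is a Ritz space of dimension $m$, whatever the accuracy. For an isolated cluster, such an operator is Bloch's wave operator [2]. Requiring accuracy on only part of the model space is the idea of intermediate Hamiltonians [10]. The closest rigorous result that we know is due to Cornean, Gontier, Levitt and Monaco [3]. For periodic families with at most three parameters and generic crossings, they place the lowest $N$ bands in a smooth subspace of dimension $N+1$, and they show that an analytic one need not exist. This gives superalgebraic convergence, but no sharp rate.

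In this work, we find the optimal degree of a polynomial $X$, under the spectral equivalence and oversampling assumptions of [1]. Theorem 5.1 shows that degree
$$C\,L\,\log\bigl(1+\min\{m,L\}\bigr)\tag{1.2}$$
gives eigenvalue error $\varepsilon$ uniformly on $S$, for small $\varepsilon$, with $\|X\|\le\varepsilon^{-1/4}$. Degree $CL\log L$ suffices with an explicit operator of bounded norm. Theorem 5.2 shows that (1.2) is optimal for large $m$, small $\varepsilon$ and $\alpha<1<\beta$, under the same norm restriction. This holds even for the integrated error used in [1]. Thus the spectral variable can be removed, but for polynomial correction operators of moderate norm, geometric convergence uniformly in $m$ is then lost.

Section 2 fixes the setting. Section 3 studies the pencil at complex parameters, and Section 4 constructs the correction operators. Both bounds are proved in Section 5.

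## 2 Background

### 2.1 Average matrix and correction operator

Replacing $M$ by $\Lambda M$, we take $\Lambda=1$. As in [1], we assume throughout that there are a symmetric positive definite matrix $\overline A$ and constants $0<\alpha\le\beta$, $\rho>1$ with
$$\alpha\overline A\le A(\sigma)\le\beta\overline A\quad(\sigma\in S),\qquad \alpha\rho>1.\tag{2.1}$$
The letters $c,C$ denote positive constants that depend only on $\alpha,\beta,\rho,d$. Thresholds implied by "large" and "small" have the same dependence. We write $\|x\|_B^2=x^*Bx$ and use the same symbol for the induced operator norm. Spaces are complexified when needed.

Let $\overline E$ be spanned by the eigenvectors of $(\overline A,M)$ with eigenvalue at most $\rho$, and $\overline E^\perp$ by the others. Put $m=\dim\overline E$ and assume $1\le m<n$. Let $W,W_\perp$ be $M$-orthonormal basis matrices of the two spaces. The associated projections $P$ and $Q=I-P$ are orthogonal for both $\overline A$ and $M$.

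With a sign absorbed, the correction operator of [1] acts on $\overline E$ as
$$Z(\sigma,t)=-W_\perp(W_\perp^TFW_\perp)^{-1}W_\perp^TF,\qquad F=A(\sigma)-tM.\tag{2.2}$$
On $\overline E^\perp$ we have $F\ge(\alpha-1/\rho)\overline A$ for $(\sigma,t)\in S\times[0,1]$. Hence $Z$ is holomorphic, with $\|Z\|_{\overline A}\le C$, within distance $c$ of that set. By (2.3) below, degree $CL$ in $(\sigma,t)$ approximates it to accuracy $e^{-L}$ for $L\ge1$ and every $m$.

### 2.2 Ritz method with a parameter dependent subspace

Let $\lambda_1(\sigma)\le\dots\le\lambda_n(\sigma)$ be the eigenvalues of $(A(\sigma),M)$. Let $E(\sigma)$ be the span of the eigenvectors with eigenvalue below $1$, and $N(\sigma)=\dim E(\sigma)$. By (2.1), $N(\sigma)\le m$.

**Definition 2.1.** A *$t$-free correction operator of degree $p$* is a real polynomial $X(\sigma)$ of total degree at most $p$ whose values are linear maps $\overline E\to\overline E^\perp$. Let $\mu_1(\sigma)\le\dots\le\mu_m(\sigma)$ be the Ritz values from
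$$V_X(\sigma)=\{w+X(\sigma)w: w\in\overline E\}.$$
We put $\|X\|_S=\max_{\sigma\in S}\|X(\sigma)\|_{\overline A}$ and
$$e_X(\sigma)=\max_{0\ne x\in E(\sigma)}\frac{\|Qx-X(\sigma)Px\|_{A(\sigma)}}{\|x\|_{A(\sigma)}},\qquad r_X(\sigma)=\max_{k\le N(\sigma)}\frac{\mu_k(\sigma)-\lambda_k(\sigma)}{\lambda_k(\sigma)}.$$
Both errors are zero if $N(\sigma)=0$.

The following estimate is standard.

**Lemma 2.1.** If $e=e_X(\sigma)<1$, then $r_X(\sigma)\le e^2/(1-e^2)$.

*Proof.* Write $A=A(\sigma)$, and let $E_k$ be the span of the first $k\le N(\sigma)$ eigenvectors. For $0\neq x\in E_k$, let $v$ be its $A$-orthogonal projection onto $V_X(\sigma)$. Then $\|v\|_A^2\ge(1-e^2)\|x\|_A^2$, so the projection is injective on $E_k$.

Let $v'$ be the projection of $v$ onto $E_k$, which is orthogonal for both $A$ and $M$. Since $x^TAv=\|v\|_A^2$, we have $\|v'\|_A\ge\|v\|_A^2/\|x\|_A$. Thus
$$\lambda_k\|v\|_M^2\ge\lambda_k\|v'\|_M^2\ge\|v'\|_A^2\ge(1-e^2)\|v\|_A^2.$$
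The min-max principle gives $\mu_k\le\lambda_k/(1-e^2)$. ∎

**Remark 2.1.** With $\Phi=W+X(\sigma)W$, the reduced pencil $(\Phi^TA(\sigma)\Phi,\Phi^TM\Phi)$ is an $m\times m$ polynomial of degree at most $2p+1$. Once its coefficients are stored, it can be evaluated in $O(m^2p^d)$ operations. Its mass matrix lies between $I$ and $(1+\|X\|_S^2)I$, so $\|X\|_S$ controls its conditioning.

### 2.3 Results from complex analysis

*Chebyshev truncation.* Let $X$ be holomorphic, with norm at most $b$, at all points within $\ell^\infty$-distance less than $s\le1$ of $S$. Its Chebyshev coefficient of multi-index $\mathbf j$ has norm at most $2^db\,e^{-s|\mathbf j|/4}$, by [15, Theorem 8.1] applied in each variable. Summing the tail, the truncation $X_p$ to total degree $p$ satisfies
$$\max_S\|X-X_p\|\le Cb\,s^{-d}e^{-csp}.\tag{2.3}$$

*The Crouzeix–Palencia theorem* [4]. If $T$ acts on a finite-dimensional Hilbert space and $\phi$ is entire, then $\|\phi(T)\|$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on the numerical range of $T$.

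*Skoda's division theorem* [13, Théorème 1], in a special case. Let $\Omega\subset\mathbb C^d$ be open and convex, let $g:\Omega\to\mathbb C^N$ be holomorphic, and put $q=\min\{d,N-1\}$. If the right side of (2.4) is finite, there is a holomorphic $\xi:\Omega\to\mathbb C^N$ with
$$\sum_j\xi_jg_j=1,\qquad \int_\Omega|\xi|^2|g|^{-4q}\le2\int_\Omega|g|^{-4q-2}.\tag{2.4}$$

## 3 Eigenvalue behaviour at complex parameters

### 3.1 The shifted pencil

Put $\kappa=\beta/\alpha$, $G(z)=A(z)+M$ and $T(z)=G(z)^{-1}M$. For $\sigma\in S$, the matrix $T(\sigma)$ is self-adjoint for the norm $\|\cdot\|_\sigma:=\|\cdot\|_{G(\sigma)}$. Its eigenvalues are $1/(1+\lambda_k(\sigma))\in(0,1)$, and $E(\sigma)$ corresponds to those above $1/2$. All the norms $\|\cdot\|_\sigma$ are equivalent, with constants $c,C$, to $\|\cdot\|_*:=\|\cdot\|_{\overline A+M}$.

Define the radii
$$a_0=\frac1{1+\alpha\rho}<\frac12,\qquad \delta=\frac{1/2-a_0}{8},\qquad a_j=a_0+j\delta,$$
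so that $a_8=1/2$. For $0<h\le\delta$, define the convex sets
$$\Omega_h=\{z\in\mathbb C^d:\operatorname{dist}_\infty(z,S)<h/(2\kappa)\},\qquad R_h=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])\le h\}.$$
A *base point* of $z\in\Omega_h$ is any $\sigma\in S$ with $|z-\sigma|_\infty<h/(2\kappa)$.

**Lemma 3.1.** The function $T$ is holomorphic on $\Omega_h$. If $z\in\Omega_h$ has base point $\sigma$, then
$$\|T(z)-T(\sigma)\|_\sigma\le h,\qquad \|T(\sigma)Q\|_\sigma\le a_0,\qquad \|T(z)Q\|_\sigma\le a_1.$$
Moreover, for all vectors $x$ and entire functions $\phi$,
$$\|(I-T(z))x\|_\sigma\le2\|x\|_{A(\sigma)},\qquad \|\phi(T(z))\|_\sigma\le3\max_{R_h}|\phi|.$$

*Proof.* For $\xi\in S$, the matrix $\sum\xi_jA_j=(A(\xi)-A(-\xi))/2$ lies between $\pm\frac\kappa2A(\sigma)$. Splitting $z-\sigma$ into real and imaginary parts gives
$$|y^*(A(z)-A(\sigma))x|\le\kappa|z-\sigma|_\infty\|x\|_{A(\sigma)}\|y\|_{A(\sigma)}.\tag{3.1}$$
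Hence $G(z)=G(\sigma)(I+D)$ with $\|D\|_\sigma\le h/2$, and $T(z)=(I+D)^{-1}T(\sigma)$. This proves holomorphy and the first bound.

The matrix $MQ$ is symmetric and positive semidefinite, and
$$(1+\alpha\rho)MQ\le M+\alpha\overline A\le G(\sigma).$$
This proves the second bound, and the third follows. The fourth follows from $I-T(z)=G(z)^{-1}A(z)$ and (3.1). By the first bound, the numerical range of $T(z)$ lies in $R_h$, so the Crouzeix–Palencia theorem gives the last one. ∎

### 3.2 Separation without a spectral gap

In this subsection we fix $z\in\Omega_h$ with base point $\sigma$ and use the norm $\|\cdot\|_\sigma$. Write $T=T(z)=T_\perp+U$, where $T_\perp=TQ$ and $U=TP$. Then $\|T\|,\|U\|\le2$ and $\operatorname{rank}U\le m$.

**Lemma 3.2.** There is $r\in[a_4,a_5]$, depending on $z$, such that $\|(t-T)^{-1}\|\le e^{Cm}$ for $|t|=r$. At most $Cm$ eigenvalues of $T$, counted with multiplicity, lie outside this circle.

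*Proof.* For $|u|\le1/a_2$, put $Y(u)=u(I-uT_\perp)^{-1}U$ and
$$\Delta(u)=\det(I-Y(u))=\frac{\det(I-uT)}{\det(I-uT_\perp)}.$$
The matrix $Y(u)$ has rank at most $m$ and norm at most $2/\delta$. Thus $|\Delta|\le e^{Cm}$, and $\Delta(0)=1$. By Jensen's formula, $\Delta$ has at most $Cm$ zeros $u_j$ in the disc $|u|<1/a_3$. These are the reciprocals of the eigenvalues of $T$ of modulus greater than $a_3$.

Let $\mathcal B$ be the Blaschke product of this disc with zeros $u_j$. The function $\Delta/\mathcal B$ has no zeros in the disc, is bounded by $e^{Cm}$, and has modulus at least $1$ at the origin. Harnack's inequality gives $|\Delta/\mathcal B|\ge e^{-Cm}$ for $|u|\le1/a_4$. Also,
$$|\mathcal B(u)|\ge\prod_j\frac{a_3}2\,\bigl||u|-|u_j|\bigr|.$$
On an interval of length $\ell$, a monic polynomial of degree $N$ attains modulus at least $(\ell/4)^N$. Applying this to $[1/a_5,1/a_4]$, we find $r$ with $|\Delta(u)|\ge e^{-Cm}$ for $|u|=1/r$.

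At most $2m$ singular values of $I-Y(u)$ differ from $1$, and none exceeds $1+2/\delta$. Therefore $\|(I-Y(u))^{-1}\|\le e^{Cm}$ on that circle. Finally, $(t-T)^{-1}=(I-Y(1/t))^{-1}(t-T_\perp)^{-1}$. ∎

Let $\Pi$ be the Riesz projection for the eigenvalues outside the circle $|t|=r$. The factor $\log m$ in (1.2) comes from the next lemma. Its proof uses the classical logarithmic bound for triangular truncation [8, 9].

**Lemma 3.3.** There is $h_m=c/\log(1+m)\le\delta$ such that, if $h\le h_m$,
$$\|(I-\Pi)y\|\ge\tfrac\delta2\|y\|\qquad\text{for all }y\in\overline E^\perp.$$

*Proof.* We may assume that $N=\operatorname{rank}\Pi\ge1$. In an orthonormal Schur basis, the restriction of $T$ to the range of $\Pi$ is an upper triangular matrix $B$ with $\|B-B^*\|\le2h$. Its diagonal entries lie in $R_h$ and have modulus greater than $a_4$. Their real parts are therefore at least $a_4-2h$.

The strictly upper triangular parts of $B$ and $B-B^*$ agree. By repeated halving of the index set, this part is a sum of $\lceil\log_2N\rceil$ matrices. Each consists of submatrices of $B-B^*$ that occupy disjoint rows and columns, so each has norm at most $2h$. Since $N\le Cm$, a suitable choice of $h_m$ gives
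$$\operatorname{Re}\langle Tv,v\rangle\ge\bigl(a_4-2h-2h\lceil\log_2N\rceil\bigr)\|v\|^2\ge a_3\|v\|^2$$
for all $v$ in the range of $\Pi$.

Let $y\in\overline E^\perp$ be a unit vector and put $e=\|(I-\Pi)y\|$. Since $\|Ty\|\le a_1$,
$$a_3(1-e)\le\|T\Pi y\|\le a_1+2e.$$
Hence $e\ge\delta/2$. ∎

## 4 Correction operators without the spectral variable

### 4.1 Correction formula

Formula (2.2) works because $A(\sigma)-\lambda M$ annihilates the eigenvector and is invertible when compressed to $\overline E^\perp$. We replace it by one matrix that nearly annihilates all of $E(\sigma)$ and has a left inverse on $\overline E^\perp$.

**Definition 4.1.** Let $0<h\le\delta$ and $b\ge1$. An *$(h,b,\tau)$-filter* consists of an entire function $\phi$ and a holomorphic family of linear maps $K(z):\mathbb C^n\to\overline E^\perp$, $z\in\Omega_h$, such that, with $f(t)=(1-t)\phi(t)$,

1. $|\phi|\le b$ on $R_h$ and $|\phi|\le\tau$ on $[1/2,1]$;
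2. $\|K(z)\|_*\le b$ and $K(z)f(T(z))y=y$ for all $y\in\overline E^\perp$.

**Lemma 4.1.** Suppose that an $(h,b,\tau)$-filter exists. For every $p$, there is a $t$-free correction operator $X$ of degree $p$ with
$$\|X\|_S\le Cb^2\bigl(1+h^{-d}e^{-chp}\bigr),\qquad \sup_Se_X\le C\bigl(b\tau+b^2h^{-d}e^{-chp}\bigr).$$

*Proof.* Define $\widetilde X(z)=-K(z)f(T(z))|_{\overline E}$. By Lemma 3.1, it is holomorphic on $\Omega_h$ with $\|\widetilde X(z)\|_{\overline A}\le Cb^2$. For $x\in E(\sigma)$,
$$Qx-\widetilde X(\sigma)Px=K(\sigma)f(T(\sigma))x,$$
and $\|f(T(\sigma))x\|_\sigma\le\tau\|(I-T(\sigma))x\|_\sigma\le2\tau\|x\|_{A(\sigma)}$. Now apply (2.3) and take the real part of the truncated series. Taking the real part increases neither the norm nor the error on $S$. ∎

### 4.2 An explicit filter

**Lemma 4.2.** For every $L\ge3$ there is an $(h,C,e^{-L})$-filter with $h=c/\log L$.

*Proof.* Put $k=\delta^{-1}\log L$ and
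$$\phi(t)=\exp\bigl(-e^{k(t-a_7)}\bigr).$$
Then $|\phi|\le1$ on $R_{1/k}$ and $\phi\le e^{-L}$ on $[1/2,1]$. Moreover, $f\ge0$ on $[0,1]$ and $f\ge1/6$ on $[0,a_7]$. Let
$$F(z)=G(z)f(T(z))=A(z)\phi(T(z)).$$

Let $\sigma\in S$ and $y\in\overline E^\perp$ with $\|y\|_\sigma=1$. By Lemma 3.1, the spectral measure of $y$ for $T(\sigma)$ has mean at most $a_0$. By Markov's inequality, it gives mass at least $1-a_0/a_7$ to $[0,a_7]$. Hence $y^*F(\sigma)y\ge c\|y\|_*^2$ on $\overline E^\perp$.

By Lemma 3.1, $|y^*F(z)y|\le C\|y\|_*^2$ on $\Omega_{1/k}$. Let $h<1/k$ and let $z\in\Omega_h$ have base point $\sigma$. The Schwarz lemma on the complex line through $\sigma$ and $z$ gives
$$|y^*(F(z)-F(\sigma))y|\le Ckh\|y\|_*^2.$$
If $kh$ is a small constant, it follows that $\operatorname{Re}y^*F(z)y\ge c\|y\|_*^2$ for $z\in\Omega_h$ and $y\in\overline E^\perp$. Thus
$$K(z)=W_\perp(W_\perp^TF(z)W_\perp)^{-1}W_\perp^TG(z)$$
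is holomorphic, satisfies $\|K(z)\|_*\le C$, and is the required left inverse. ∎

**Remark 4.1.** The resulting operator $\widetilde X$ is given by (2.2) with $F=A(\sigma)\phi(T(\sigma))$. It extends $w\in\overline E$ by minimizing the energy $x^TFx$ subject to $Px=w$. A related principle is used to reconstruct band-limited functions by variational splines [12].

### 4.3 A filter for small $m$

When $m$ is much smaller than $L$, we can work on a wider domain. The left inverse then comes from a matrix corona problem. The reduction to maximal minors goes back to Fuhrmann [5], and we need a version whose constants do not depend on the matrix size.

**Lemma 4.3.** Let $B:\Omega_h\to\mathbb C^{n\times n'}$, $n'\le n$, be holomorphic. Suppose that its singular values satisfy $\min_js_j\ge e^{-\Theta}$ and $e^{-\Theta}\le\prod_js_j\le e^\Theta$ at every point. Then $B$ has a holomorphic left inverse of norm at most $Ch^{-d}e^{(4d+3)\Theta}$ on $\Omega_{h/2}$.

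*Proof.* Let $b_1,\dots,b_{n'}$ be the columns of $B$, and let $g=b_1\wedge\dots\wedge b_{n'}$ be its vector of maximal minors. Then $|g|=\prod_js_j$. By (2.4), there is a holomorphic $\xi$ with $\xi\cdot g=1$ and $\int_{\Omega_h}|\xi|^2\le Ce^{(8d+2)\Theta}$. The mean value inequality gives $|\xi|\le Ch^{-d}e^{(4d+1)\Theta}$ on $\Omega_{h/2}$.

Define $B^\sharp$ by
$$(B^\sharp v)_j=\xi\cdot(b_1\wedge\dots\wedge b_{j-1}\wedge v\wedge b_{j+1}\wedge\dots\wedge b_{n'}).$$
It is holomorphic, and $B^\sharp B=I$. At a fixed point, replacing $B$ by $BO$ with $O$ unitary, while keeping $\xi$, replaces $B^\sharp$ by $\det(O)\,O^{-1}B^\sharp$. We may therefore assume that only the first component of $B^\sharp v$ is nonzero. Its modulus is at most
$$|\xi|\,|v|\,|b_2\wedge\dots\wedge b_{n'}|\le|\xi|\,|v|\,\frac{\prod_js_j}{\min_js_j}\le e^{2\Theta}|\xi|\,|v|.\qquad∎$$

**Lemma 4.4.** There is a constant $\vartheta>0$ such that, if $L$ is large and $m^2\le\vartheta L$, then an $(h,e^{L/10},e^{-9L/10})$-filter exists with $h\ge c/\log(1+m)$.

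*Proof.* Let $k\ge1$ be an integer, to be chosen in Step 4. The constants in Steps 1–3 do not depend on it. Put
$$\Gamma=m+L(2a_6)^k,\qquad h=\min\{h_m,a_6/k\}.$$

*Step 1: the scalar function.* Let $f_0(t)=(1-t)e^{-L(2t)^k}$. Both $|f_0|$ and $|1/f_0|$ are at most $2e^\Gamma$ for $|t|\le a_6$. Let $q$ be the Taylor polynomial of $1/f_0$ at $0$ of degree $J$. Put $\phi(t)=e^{-L(2t)^k}q(t)$, so that $f=f_0q$. Cauchy's estimates give
$$|f-1|\le Ce^{2\Gamma}(a_5/a_6)^J\quad(|t|\le a_5),\qquad |q|\le Ce^\Gamma(2/a_6)^J\quad(|t|\le2).$$
For any prescribed constant $C_1$, some $J\le C\Gamma$ therefore gives
$$|f(t)-1|\le e^{-C_1m}\qquad(|t|\le a_5).\tag{4.1}$$
If $t\in R_h$ and $|t|>a_6$, then $|\arg t|\le\pi h/(2a_6)\le\pi/(2k)$, so $\operatorname{Re}(2t)^k\ge0$. Consequently,
$$|\phi|\le e^{C\Gamma}\ \text{ on }R_h,\qquad |\phi|\le e^{C\Gamma-L}\ \text{ on }[1/2,1].\tag{4.2}$$

*Step 2: the matrix function.* Fix $z\in\Omega_h$, use the notation of Section 3.2, and put $\chi=f-1$. The matrices $\chi(T)(I-\Pi)$ and $\chi(T_\perp)$ are Cauchy integrals over $|t|=r$. Their difference is
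$$D=\frac1{2\pi i}\oint_{|t|=r}\chi(t)(t-T)^{-1}U(t-T_\perp)^{-1}\,dt.$$
By Lemma 3.2 and (4.1), the norms of these two matrices and the trace norm of $D$ are at most $e^{(C-C_1)m}$, with $C$ independent of $C_1$. We fix $C_1$ so large that
$$\|\chi(T)(I-\Pi)\|\le\delta/4,\qquad \|\chi(T_\perp)\|\le1/2,$$
and that $B_2=f(T_\perp)^{-1}D$ has trace norm at most $1/2$ with respect to $\|\cdot\|_*$.

The matrix $B(z)=f(T_\perp)^{-1}f(T)$ is then holomorphic on $\Omega_h$, and $\|B\|\le e^{C\Gamma}$ by (4.2) and Lemma 3.1. From $f(T)=f(T_\perp)+\chi(T)\Pi+D$ we obtain
$$B=I+B_1+B_2,\qquad \operatorname{rank}B_1\le Cm.$$
For $y\in\overline E^\perp$, Lemma 3.3 gives
$$\|(I-\Pi)f(T)y\|=\|(I-\Pi)y+\chi(T)(I-\Pi)y\|\ge\tfrac\delta4\|y\|.$$
Since $\|I-\Pi\|\le e^{Cm}$ and $\|f(T_\perp)\|\le3/2$, it follows that $\|By\|\ge e^{-Cm}\|y\|$.

*Step 3: the left inverse.* We now use the fixed norm $\|\cdot\|_*$. By Step 2, all singular values of $B|_{\overline E^\perp}$ lie in $[e^{-C\Gamma},e^{C\Gamma}]$.

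The space $\mathcal K=\overline E^\perp\cap\ker B_1$ has codimension at most $Cm$ in $\overline E^\perp$. By Mirsky's inequality [11], the singular values $s_j'$ of $B|_{\mathcal K}$ satisfy $\sum_j|s_j'-1|\le1/2$. Their product thus lies in $[1/2,2]$. Extend an orthonormal basis of $\mathcal K$ to one of $\overline E^\perp$. Each new vector multiplies the volume spanned by the images under $B$ by a factor in $[e^{-C\Gamma},e^{C\Gamma}]$.

Hence Lemma 4.3 applies to $B|_{\overline E^\perp}$ with $\Theta=Cm\Gamma$. The family $K=B^\sharp f(T_\perp)^{-1}$ is a holomorphic left inverse of $f(T)|_{\overline E^\perp}$, and
$$\|K(z)\|_*\le Ch^{-d}e^{Cm\Gamma}\qquad(z\in\Omega_{h/2}).\tag{4.3}$$

*Step 4: the parameters.* Since $2a_6<1$, for a given constant $\vartheta$ we can choose $k=O(\log(1+m))$ with $m(2a_6)^k\le\vartheta$. If $m^2\le\vartheta L$, then $m\Gamma\le2\vartheta L$ and $h^{-1}=O(\log(1+m))=O(\log L)$. For small $\vartheta$ and large $L$, (4.2) and (4.3) give the claim on $\Omega_{h/2}$. ∎

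## 5 Error analysis

Throughout this section, $L=\log(1/\varepsilon)$.

### 5.1 Convergence rate

**Theorem 5.1.** Assume (2.1) and let $\varepsilon$ be small. There is a $t$-free correction operator $X$ with
$$\sup_Se_X\le\tfrac12\varepsilon^{1/2},\qquad \sup_Sr_X\le\varepsilon,$$
which can be chosen to satisfy either of the following:

(a) its degree is at most $CL\log L$, and $\|X\|_S\le C$;

(b) its degree is at most $CL\log(1+\min\{m,L\})$, and $\|X\|_S\le\varepsilon^{-1/4}$.

*Proof.* By Lemma 2.1, the bound on $r_X$ follows from the bound on $e_X$. The filters of Lemmas 4.2 and 4.4 both have $h\ge c/\log L$ and $b\le e^{L/10}$. In Lemma 4.1, some $p\le CL/h$ therefore gives $b^2h^{-d}e^{-chp}\le\varepsilon$.

With Lemma 4.2 we obtain $e_X\le C\varepsilon$ and $\|X\|_S\le C$. This proves (a). It also proves (b) when $m^2>\vartheta L$, because then $\log L\le C\log(1+\min\{m,L\})$.

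If $m^2\le\vartheta L$, Lemma 4.4 gives $p\le CL\log(1+m)$, $e_X\le C\varepsilon^{4/5}$ and $\|X\|_S\le C\varepsilon^{-1/5}$. This proves the remaining case of (b). ∎

**Remark 5.1.** The affine form of $A$ entered only through holomorphy and (3.1). Theorem 5.1 therefore holds for any $A$ that is holomorphic on $\Omega_\delta$, real symmetric on $S$, and satisfies (2.1) and (3.1) for some $\kappa\ge1$. The constants then also depend on $\kappa$. Non-affine families were left for future work in [1].

### 5.2 Lower bound

We construct a problem in which the conclusion of Lemma 3.3 fails at distance $O(1/\log m)$ from $S$. The construction rests on the fact that the symmetric part of a nilpotent matrix can be logarithmically larger than its antisymmetric part; see Kahan [8].

**Example 5.1.** Let $\alpha<1<\beta$ and $\theta=\min\{1-\alpha,\beta-1\}$. Let $H\in\mathbb R^{\nu\times\nu}$ have entries $H_{jk}=1/(k-j)$ for $k>j$ and zero otherwise. Put $H_s=(H+H^T)/2$ and $H_a=(H-H^T)/2$. For $v\in\mathbb C^\nu$,
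$$v^*Hv=-\frac1{2\pi}\int_0^{2\pi}\log(1-e^{i\omega})\,\Bigl|\sum_jv_je^{-ij\omega}\Bigr|^2d\omega.$$
Taking real and imaginary parts gives $H_s\ge-(\log2)I$ and $\|H_a\|_2\le\pi/2$. The constant vector gives
$$\lambda_{\max}(H_s)\ge\sum_{j=1}^{\nu-1}\frac{1-j/\nu}j\ge\log\nu-1.$$

Let $\nu$ be large and put $s=\rho/\lambda_{\max}(H_s)$. Take $M=I$, $A_2=\dots=A_d=0$, and
$$\overline A=A_0=\frac14I+s\begin{pmatrix}H_s&0\\0&H_s\end{pmatrix},\qquad A_1=\frac\theta{16}\begin{pmatrix}0&H_a\\-H_a&0\end{pmatrix}.$$
Both matrices are real symmetric, $A_0\ge I/8$, and $\|A_1\|_2\le\theta/8$. Thus (2.1) holds, and the spectrum of $A(\sigma)$ lies in $(0,\rho+1)$ for $\sigma\in S$. The largest eigenvalue of $A_0$ is $\rho+1/4$, so $\overline E^\perp\ne\{0\}$.

Now put
$$\eta=16s/\theta\le C/\log\nu.$$
At $\sigma_1=i\eta$,
$$A(\sigma)-\frac14I=s\begin{pmatrix}H_s&iH_a\\-iH_a&H_s\end{pmatrix}.$$
This matrix is unitarily similar to $s\operatorname{diag}(H_s+H_a,H_s-H_a)=s\operatorname{diag}(H,H^T)$. Hence
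$$\bigl(A(\sigma)-\tfrac14I\bigr)^\nu=0\qquad\text{at }\sigma_1=i\eta.\tag{5.1}$$

For any $m\ge2\nu$, we obtain $\dim\overline E=m$ by appending a constant diagonal block $\frac{1+\rho}2I$ of suitable size. The space $\overline E^\perp$ remains inside the original block, and $N(\sigma)\le2\nu$.

**Theorem 5.2.** Let $\alpha<1<\beta$ and $\alpha\rho>1$. For every large $m$ and every small $\varepsilon$, there is a problem satisfying (2.1), with $\overline A=A_0$ and $\dim\overline E=m$, for which the following holds. If a $t$-free correction operator $X$ of degree $p$ satisfies
$$\frac1{|S|}\int_Sr_X(\sigma)\,d\sigma\le\varepsilon,\qquad \|X\|_S\le\varepsilon^{-1/4},$$
then
$$p\ge cL\log\min\{m,L\}.$$

*Proof.* Take Example 5.1 with $\nu=\lfloor\frac12\min\{m,L\}\rfloor$. We use Euclidean norms, which here are equivalent to $\|\cdot\|_{\overline A}$ with constants $c,C$. We construct a polynomial that is small on $[-1,1]$ and equals $1$ at $i\eta$.

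*Step 1: a flat polynomial filter.* Put
$$u(t)=\Bigl(\frac{t-1/4}{\rho+1}\Bigr)^2,\qquad u_0=u(1/2),\qquad J=\lceil4L/u_0\rceil,$$
and take the maximally flat polynomial
$$g(t)=\sum_{j<\nu}\binom Jj u^j(1-u)^{J-j}.$$
Then $0\le g\le1$ on $[0,\rho+1]$, and $1-g$ is divisible by $(t-1/4)^{2\nu}$. For $t\in[1/2,\rho+1]$, the binomial theorem gives
$$g(t)\le2^\nu(1-u/2)^J\le2^\nu e^{-2L}\le\varepsilon.$$

*Step 2: from eigenvalues to eigenvectors.* Fix $\sigma\in S$ and write $N=N(\sigma)$. Let $x_1,\dots,x_n$ be orthonormal eigenvectors of $A(\sigma)$. Let $P_N$ be the orthogonal projection onto the span of the first $N$ Ritz vectors, and put $w_j=\|P_Nx_j\|^2$. Computing the trace of $(A(\sigma)-I)P_N$ in two ways gives
$$\sum_{k\le N}(\mu_k-\lambda_k)=\sum_{k\le N}(1-\lambda_k)(1-w_k)+\sum_{j>N}(\lambda_j-1)w_j.$$
All terms on the right are nonnegative, and the left side is at most $2\nu r_X(\sigma)$. Therefore
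$$\sum_{\lambda_k\le1/2}\|(I-P_N)x_k\|^2\le4\nu r_X(\sigma).$$
Together with Step 1, this gives
$$\|(I-P_N)g(A(\sigma))\|\le2\sqrt{\nu r_X(\sigma)}+\varepsilon.$$

The matrix $Q-X(\sigma)P$ vanishes on $V_X(\sigma)$, hence on the range of $P_N$. Its norm is at most $C\varepsilon^{-1/4}$. Consequently, the matrix polynomial
$$\Psi(\sigma)=(Q-X(\sigma)P)\,g(A(\sigma))$$
satisfies
$$\int_S\|\Psi(\sigma)\|^2\,d\sigma\le CL\,\varepsilon^{1/2}.\tag{5.2}$$

*Step 3: continuation to $i\eta$.* Choose a real unit vector $y\in\overline E^\perp$. Let $\psi(\sigma_1)$ be the mean of $y^T\Psi(\sigma)y$ over the remaining $d-1$ variables. This is a polynomial of degree at most $p'=p+2J$.

By (5.1) and Step 1, $g(A(\sigma))y=y$ at $\sigma_1=i\eta$. Since $Py=0$ and $Qy=y$, we get $\psi(i\eta)=1$, whatever $X$ is.

Expansion in Legendre polynomials gives $\max_{[-1,1]}|\psi|\le(p'+1)\|\psi\|_{L^2(-1,1)}$. Bernstein's growth inequality gives
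$$|\psi(i\eta)|\le\bigl(\eta+\sqrt{1+\eta^2}\bigr)^{p'}\max_{[-1,1]}|\psi|\le e^{\eta p'}\max_{[-1,1]}|\psi|.$$
With (5.2), we conclude that
$$1\le C(p'+1)L^{1/2}e^{\eta p'-L/4}.\tag{5.3}$$

Suppose that $p\le c_1L\log\nu$. Then $\eta p'\le Cc_1L+CL/\log\nu$, which is at most $L/8$ if $c_1$ is small and $\nu$ is large. Also $p'+1\le L^2$ for large $L$. Now (5.3) gives $1\le CL^{5/2}e^{-L/8}$, which is false for large $L$. Hence $p>c_1L\log\nu$. ∎

**Corollary 5.1.** Let $\alpha<1<\beta$ and $\alpha\rho>1$, and let $C_*$ be the norm bound in Theorem 5.1(a). For large $p$,
$$e^{-Cp/\log p}\ \le\ \sup\ \inf_X\ \sup_{\sigma\in S}r_X(\sigma)\ \le\ e^{-cp/\log p}.$$
The outer supremum is over all problems satisfying (2.1), with any $m$ and $n$. The infimum is over $t$-free correction operators of degree $p$ with $\|X\|_S\le C_*$.

*Proof.* Apply Theorem 5.1(a) with $L$ a small multiple of $p/\log p$. Apply Theorem 5.2 with $L$ a large multiple of $p/\log p$ and $m\ge L$. ∎

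## 6 Conclusion

Under assumption (2.1), the spectral variable can be removed from the correction operator of [1]. This reduces (1.1) to a polynomial Ritz problem of size $m$ at every accuracy, with no assumption on crossings. For operators of norm at most $\varepsilon^{-1/4}$, the degree grows by the factor $\log\min\{m,\log(1/\varepsilon)\}$. For $\alpha<1<\beta$, large $m$ and small $\varepsilon$, this factor cannot be avoided.

The lower bound is a worst-case statement about matrix families and polynomial correction operators. It does not cover rational or piecewise polynomial operators, or other normalizations of the Ritz basis. We do not know whether discretized diffusion problems attain it. The operator in Theorem 5.1(a) is explicit, whereas part (b) relies on an existence theorem when $m$ is small, and a practical construction for that range remains to be found.
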